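# The closed-form estimator in single-index Generalized Pareto regression: a threshold at tail index 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-index Generalized Pareto regression model of Hambuckers, Heuchenne and Lopez, and the closed-form version of their procedure, which recovers the link from a kernel estimator of the conditional mean. This version is defined when the largest tail index $\bar\gamma$ is below 1, but it has been justified only under finite variance. We study the range $1/2<\bar\gamma<1$ for exactly Generalized Pareto responses with known scale, a smooth design and link, a trimmed likelihood equation, and bandwidths of order $n^{-\kappa}$. With a second-order kernel and a suitable $\kappa$, the estimator of the index keeps its oracle normal limit whenever $\bar\gamma<2/3$. This threshold is sharp if the link has a single nondegenerate maximum, a bias constant is nonzero, and $\kappa<\min\{1-\bar\gamma,1/(2+2\bar\gamma)\}$: from $2/3$ on, the equation has no root-$n$ consistent solution. The obstruction comes from pairs of large responses with nearly equal index values, and we identify the stable law that they produce. Under the same conditions, higher-order kernels move the threshold towards $3/4$ but never reach it. A modified equation, built on the same closed-form link, has the oracle limit for every $\bar\gamma<1$.

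**Key words:** Extreme events; Infinite variance; Profile likelihood; Single-index model; Stable law.

**Short title:** Closed-form Generalized Pareto regression

## 1 Introduction

Generalized Pareto regression describes how the tail of a response changes with covariates. The tail index can be modeled parametrically (Davison and Smith, 1990) or nonparametrically (Beirlant and Goegebeur, 2004). Hambuckers, Heuchenne and Lopez (2016), HHL in the following, take an intermediate route and let it be an unknown function of one linear combination $\theta_0^\top X$. Yoshida (2022) studies a related model for Pareto-type tails.

HHL estimate $\theta_0$ by inserting an estimator of the link in the likelihood. Their first candidate is a local likelihood estimator, which requires an optimization at every point. Their second one inverts the identity $E[Y/\sigma(X)\mid X]=1/(1-\gamma(X))$ and only requires a kernel average. It is defined for tail indices below 1, and HHL argue that the choice between the two matters little for $\theta_0$. However, their conditions are verified only under a finite variance, that is, for tail indices below $1/2$. Their operational losses have an estimated tail index of $0.651$, and up to $0.776$ in one risk category. This raises the question of *how heavy the tail can be before the closed-form link damages the estimator of the index*.

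The available theory does not answer it. Results on single-index estimators built on kernel means (Ichimura, 1993; Härdle et al., 1993; Delecroix et al., 2006) use moment conditions that exclude infinite variance. Results on regression with infinite variance, such as Peng and Yao (2004), concern the regression function itself. General two-step theorems, such as those of Newey (1994) and HHL, require products of estimation errors to be $o(n^{-1/2})$. If $\bar\gamma>1/2$ is the largest tail index and the kernel has order two, the uniform error bounds on the link and on its gradient have a product of at least $n^{\bar\gamma-1}$, whatever the bandwidth.

We answer the question for a smooth model with known scale. Each large response creates a spike in the fitted link. Moving an isolated spike barely changes the likelihood, so even the largest response is nearly harmless. In contrast, two overlapping spikes can be separated by changing the index by about one bandwidth $h$, and the likelihood reacts to this. There are about $n^2h$ overlapping pairs, and they add to the score a term of order $n^{2\bar\gamma-2}h^{\bar\gamma-2}$, up to a logarithm. We prove that this term has a symmetric stable limit when the link has a single nondegenerate maximum. With a second-order kernel, it and the smoothing bias $h^4$ can both be made $o(n^{-1/2})$ exactly when $\bar\gamma<2/3$. We then show that another estimating equation removes the obstruction without changing the link estimator.

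Several ingredients have precedents. Cattaneo et al. (2014) showed that a quadratic term can survive in a semiparametric estimator with a small bandwidth; in their setting it is Gaussian. Stable limits for products of heavy-tailed variables go back to Davis and Resnick (1986). Our treatment of pairs follows the Poisson approach of Silverman and Brown (1978) and Dabrowski et al. (2002). The modified equation has the form used by Cui et al. (2011) and Ma and Zhu (2012), with one nuisance function undersmoothed as in Newey and Robins (2018). To our knowledge, the thresholds and the stable limit of the index estimator are new.

Section 2 defines the model and the estimator. Section 3 gives the asymptotic results, and Section 4 their consequences for implementation. Section 5 concludes, and the Appendix contains the proofs.

## 2 Generalized Pareto regression with a closed-form link

Section 2.1 fixes the model, and Section 2.2 the equation to be studied.

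### 2.1 The model

We observe independent copies $(Y_i,X_i)_{1\le i\le n}$ of $(Y,X)$, with $X\in\mathbb R^d$ and $d\ge2$. Given $X$, the response is Generalized Pareto with tail index $g(\theta_0^\top X)$. The scale function is known, as in the simulations of HHL, and we divide by it. Hence
$$P(Y>y\mid X)=\{1+g(\theta_0^\top X)\,y\}^{-1/g(\theta_0^\top X)},\qquad y>0 .$$

For identifiability, split $X$ into $U\in\mathbb R$ and $V\in\mathbb R^{d-1}$, and write the index as
$$T^\vartheta=U+\vartheta^\top V,\qquad T=T^{\vartheta_0}.$$
After a linear change of coordinates, this covers the $\ell_1$ constraint of HHL near any vector with no zero coordinate. Let $f$ be the density of $T$, and set
$$m(t)=E[Y\mid T=t]=\frac1{1-g(t)},\qquad \nu(t)=E[V\mid T=t],\qquad \tilde V=V-\nu(T).$$

### 2.2 Estimation procedure

For a kernel $K$ and a bandwidth $h$, let $K_h=h^{-1}K(\cdot/h)$ and
$$\hat m_\vartheta(t)=\frac{\sum_jK_h(t-T_j^\vartheta)Y_j}{\sum_jK_h(t-T_j^\vartheta)} .$$
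The closed-form link, denoted $\hat\gamma^{(2)}_\theta$ by HHL, is $1-1/\hat m_\vartheta$. As a function of the mean $z>1$, the log-likelihood is
$$\rho(z;y)=l(1-1/z;y),\qquad l(\gamma;y)=-(1+1/\gamma)\log(1+\gamma y).$$
We write $\rho_k=\partial_z^k\rho$.

Small denominators have to be trimmed. We use a weight $\tau$ on the index and study the zeros of
$$\Psi_n(\vartheta)=\frac1n\sum_{i=1}^n\tau(T_i^\vartheta)\,\nabla_\vartheta\big\{\rho(\hat m_\vartheta(T_i^\vartheta);Y_i)\big\}.\tag{2.1}$$
If one maximizes the trimmed likelihood repeatedly, with weights computed at the current iterate, then every interior fixed point is such a zero. For the bandwidths used below, $\Psi_n$ is well defined near $\vartheta_0$ with probability tending to one.

## 3 Asymptotic properties

We expand the estimator in Section 3.1 and locate the threshold in Section 3.2. In this section $h=cn^{-\kappa}$ with $c,\kappa>0$. "Smooth" means infinitely differentiable.

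### 3.1 Expansion of the estimator

**Assumptions on the design and the kernel.**

**Assumption 1** *The vector $X$ has a smooth density with compact support. The weight $\tau\ge0$ is smooth, and its support lies in the interior of a compact interval $\mathcal T$ on which $f>0$.*

**Assumption 2** *The kernel is smooth, even, supported in $[-1,1]$, and of order $q\ge2$. That is, $\int K=1$, $\int u^jK(u)du=0$ for $0<j<q$, and $k_q=\int u^qK(u)du\neq0$.*

**Assumptions on the link.**

The Fisher information for the mean, and the associated matrices, are
$$\iota(t)=\frac{2\{1-g(t)\}^4}{\{1+g(t)\}\{1+2g(t)\}},\qquad \Sigma_k=E\big[\tau(T)^k\iota(T)m'(T)^2\,\tilde V\tilde V^\top\big],\qquad\Sigma=\Sigma_1 .$$

**Assumption 3** *The link is smooth and takes values in $[\underline\gamma,\bar\gamma]$, where $\underline\gamma>0$ and $1/2<\bar\gamma<1$. The matrix $\Sigma$ is invertible.*

If the functions $m_\vartheta(t)=E[Y\mid T^\vartheta=t]$ were used in (2.1) in place of their estimators, the limit law would be $\mathcal N(0,\Sigma^{-1}\Sigma_2\Sigma^{-1})$. We call it the *oracle limit*. The next assumption is needed only for the stable limit and for the negative results.

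**Assumption 4** *On the support of $T$, the link equals $\bar\gamma$ at exactly one point $t_*$. Moreover, $g''(t_*)<0$ and $\tau(t_*)>0$.*

Two further objects enter the expansion. The first is the bias vector $B=-\int\tau\iota f\,b\,b_1$, where
$$b(t)=\frac{k_q}{q!f(t)}\,\partial_s^q\big[\{m(s)-m(t)\}f(s)\big]_{s=t},$$
$$b_1(t)=\nu'(t)b(t)-\frac{k_q}{q!f(t)}\,\partial_s^{q+1}\big[\{\nu(s)-\nu(t)\}\{m(s)-m(t)\}f(s)\big]_{s=t}.$$
It is linear in $\nu$. If $\nu$ is affine, then $B=q\nu'\int\tau\iota fb^2$. For $q=2$, Assumption 4 gives $b(t_*)\ne0$. In that case $B\neq0$ for every elliptical design in which $V$ is correlated with $T$.

The second is a symmetric stable vector $S$ of index $\alpha=1/\bar\gamma\in(1,2)$. Let $J=(K*K)'$, and let $V',V''$ be independent with the law of $V$ given $T=t_*$. Define $S$ by
$$E\exp(i\zeta^\top S)=\exp\big\{-c_*E|\zeta^\top(V'-V'')|^\alpha\big\},\tag{3.1}$$
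where
$$c_*=\frac\kappa2\,\alpha^{2\alpha}\,\Gamma(1-\alpha)\cos\Big(\frac{\pi\alpha}2\Big)\{\tau\iota\}(t_*)^\alpha f(t_*)^{2-\alpha}\Big(\frac{2\pi\bar\gamma}{(2-\kappa)|g''(t_*)|}\Big)^{1/2}\int|J|^\alpha .$$
The constant $c_*$ is positive, and $S$ has a density. Finally, put
$$a_n=n^{2\bar\gamma-2}h^{\bar\gamma-2}(\log n)^{\bar\gamma/2},\qquad \delta_n=n^{-1/2}+h^{2q}+a_n .$$

**Theorem 3.1** *Let Assumptions 1 to 4 hold and let $\kappa<\frac23(1-\bar\gamma)$. There is a fixed ball $\mathcal B$ centered at $\vartheta_0$ in which, with probability tending to one, $\Psi_n$ has exactly one zero $\hat\vartheta$. It satisfies*
$$\Sigma(\hat\vartheta-\vartheta_0)=n^{-1/2}G_n+h^{2q}B+a_nS_n+o_P(\delta_n),$$
*where $G_n\Longrightarrow\mathcal N(0,\Sigma_2)$ and $S_n\Longrightarrow S$.*

The proof is in Section 6.1.

### 3.2 The range of root-$n$ consistency

Up to the logarithm, $a_n$ equals $n^{-1/2}$ at $\kappa=\kappa_1$ and equals $h^{2q}$ at $\kappa=\kappa_2$, where
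$$\kappa_1=\frac{3-4\bar\gamma}{4-2\bar\gamma},\qquad\kappa_2=\frac{2(1-\bar\gamma)}{2q+2-\bar\gamma}.$$
Our negative result holds on a wider range of bandwidths than Theorem 3.1, namely for
$$\kappa<\kappa_{\max}=\min\Big\{1-\bar\gamma,\ \frac1{2+2\bar\gamma}\Big\}.$$
The second bound exceeds $1/4$. The first is natural, since the largest response alone contributes about $n^{\bar\gamma-1}/h$ to $\hat m_\vartheta$. Because $\bar\gamma>1/2$, we have $\max(\kappa_1,\kappa_2)<\frac23(1-\bar\gamma)<\kappa_{\max}$.

**Theorem 3.2** *Let Assumptions 1 to 3 hold.*

*i) If $1/(4q)<\kappa<\kappa_1$, then $\hat\vartheta$ exists and is unique as in Theorem 3.1, and $n^{1/2}(\hat\vartheta-\vartheta_0)$ has the oracle limit.*

*ii) If Assumption 4 holds and $\max(\kappa_1,\kappa_2)\le\kappa<\frac23(1-\bar\gamma)$, then $a_n^{-1}(\hat\vartheta-\vartheta_0)\Longrightarrow\Sigma^{-1}S$.*

*iii) If Assumption 4 holds, $B\ne0$, $\kappa<\kappa_{\max}$ and $\kappa\notin[1/(4q),\kappa_1)$, then for every $M>0$,*
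$$P\big(\Psi_n\text{ has a zero within }Mn^{-1/2}\text{ of }\vartheta_0\big)\to0 .$$

**Corollary 3.3** *Let Assumptions 1 to 4 hold with $B\neq0$. There is a $\kappa<\kappa_{\max}$ for which (2.1) has a root-$n$ consistent sequence of zeros if and only if*
$$\bar\gamma<\gamma_q:=\frac{6q-2}{8q-1}.$$
*If $\bar\gamma\ge\gamma_q$, the best rate among the bandwidths of Theorem 3.1 is obtained at $\kappa=\kappa_2$. It equals $n^{-2q\kappa_2}(\log n)^{\bar\gamma/2}$, and the limit is $\Sigma^{-1}S$.*

Both statements are proved in Section 6.2. We have $\gamma_2=2/3$, $\gamma_4=22/31$ and $\gamma_q\uparrow3/4$. For $q=2$, the best rate beyond the threshold is $n^{-8(1-\bar\gamma)/(6-\bar\gamma)}$ up to the logarithm. These results do not contradict Theorem 3.2 of HHL, whose rate conditions are not verified in this range.

## 4 Practical implementation

Section 4.1 translates the results into bandwidth requirements. Section 4.2 gives an equation that avoids them.

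### 4.1 Choice of the bandwidth

Take $q=2$. The window $1/8<\kappa<\kappa_1$ closes quickly. At $\bar\gamma=0.651$ it is $(0.125,\,0.147)$, and at $\bar\gamma=0.776$ it is empty. The customary exponent $\kappa=1/5$ belongs to it only if $\bar\gamma<11/18$.

One might instead tune $h$ for the link, by balancing $h^4$ against the squared noise $n^{2\bar\gamma-2}/h$. This gives $\kappa=2(1-\bar\gamma)/5$, which belongs to the window only if $\bar\gamma<\sqrt{11}/2-1\approx0.658$.

In the situation of Theorem 3.2 iii), any confidence ball of radius $O_P(n^{-1/2})$ centered at a zero of $\Psi_n$ has coverage tending to zero.

### 4.2 An equation valid for all tail indices below one

The stable term appears because (2.1) differentiates through the kernel weights of the large responses. We can avoid this by estimating the limit of the gradient, which is $m'(T)\tilde V$. Let $\hat\nu_\vartheta$ be the kernel regression of $V$ on $T^\vartheta$ with a second bandwidth $h_0$, and set
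$$\tilde\Psi_n(\vartheta)=\frac1n\sum_{i=1}^n\tau(T_i^\vartheta)\,\rho_1(\hat m_\vartheta(T_i^\vartheta);Y_i)\,\hat m_\vartheta'(T_i^\vartheta)\,\{V_i-\hat\nu_\vartheta(T_i^\vartheta)\}.$$

**Theorem 4.1** *Let Assumptions 1 to 3 hold. Suppose that $h\to0$, that $h\ge n^{-\kappa}$ for some $\kappa<(1-\bar\gamma)/3$, and that $h_0=n^{-\kappa_0}$ with $1/4<\kappa_0<1/3$. With probability tending to one, $\tilde\Psi_n$ has exactly one zero $\tilde\vartheta$ in a fixed ball centered at $\vartheta_0$. Moreover, $n^{1/2}(\tilde\vartheta-\vartheta_0)$ has the oracle limit.*

The choice $h=1/\log n$ works for every $\bar\gamma<1$. Thus the threshold belongs to the profile likelihood equation, and not to the closed-form link itself.

**Remark 4.2** Theorems 3.1, 3.2 i)–ii) and 4.1 remain true if the scale is an unknown constant and is replaced by a root-$n$ consistent estimator. This is proved, together with Theorem 4.1, in Section 6.3.

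## 5 Conclusion

In a smooth model with known scale, the closed-form procedure of HHL remains valid beyond the finite variance range, but not on its whole domain of definition. Under the conditions of Corollary 3.3, it loses root-$n$ consistency at tail index $2/3$ with a second-order kernel, and before $3/4$ with any kernel. The cause is the interaction of two large responses. The equation of Section 4.2 removes this interaction at the cost of one more kernel regression.

Our results concern zeros near $\vartheta_0$ and deterministic bandwidths. We have not determined the threshold when $B=0$, nor the behavior for $\kappa\ge\kappa_{\max}$. A nonparametrically estimated scale, and responses that are only approximately Generalized Pareto, are also left open.

## 6 Appendix

We write $\gamma$ for $\bar\gamma$, and put $\bar Y=1+Y$ and $\varepsilon=Y-m(T)$. The symbols $P_n$ and $P$ denote the empirical and true means, with estimated functions held fixed. The closed ball $\mathcal B$ is small enough that the density of $T^\vartheta$ is bounded below near $\mathcal T$ for $\vartheta\in\mathcal B$.

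The notation $Z_n\prec z_n$, or $Z_n=O_\prec(z_n)$, means that $\sup|Z_n|/z_n=O_P(n^\epsilon)$ for every $\epsilon>0$. The supremum runs over all free arguments ($t\in\mathcal T$, $\vartheta\in\mathcal B$, indices of observations).

We have $P(Y>y\mid X)\le Cy^{-\alpha}$. Also, $|\rho_k(z;y)|\le C\log(2+y)$ for $z$ in compact subsets of $(1,\infty)$, so that $\rho_k(z;Y_i)\prec1$.

A *kernel sum* is a function
$$\hat k(t)=\frac1{nh}\sum_jk\Big(t,X_j,\frac{t-T_j^\vartheta}h\Big)Y_j^{o},\qquad o\in\{0,1\},$$
where $k$ is smooth, has derivatives bounded uniformly in $n$, and vanishes when its last argument leaves $[-1,1]$. It is *light* if $o=0$. Note that $h\hat k'$ is again a kernel sum. Put
$$r_\infty=n^{\gamma-1}h^{-1},\qquad r_2=n^{\gamma-1}h^{-1/2},$$
$$\mathcal E(t)=(nh)^{\gamma-1}+\frac1{nh}\sum_jY_j\mathbf 1\{Y_j>(nh)^\gamma,\ |t-T_j^\vartheta|\le2h\}.$$
Let $\mathcal E_j$ be $\mathcal E$ without its $j$-th term. The next two lemmas hold for $n^{-1/2}\le h\to0$ and are proved in Section 6.4.

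**Lemma 6.1**

*a) A light kernel sum satisfies $\hat k-E\hat k\prec(nh)^{-1/2}$.*

*b) Any kernel sum satisfies $\sup_{|t'-t|\le h}|\hat k(t')-E\hat k(t')|\prec\mathcal E(t)$. If its $j$-th term is deleted, the bound holds with $\mathcal E_j$.*

*c) We have $\mathcal E\prec r_\infty$ and $\int_{\mathcal T}\mathcal E^2+P_n\mathcal E(T^\vartheta)^2\prec r_2^2$.*

*d) We have $\sum_j\bar Y_j^2\prec n^{2\gamma}$ and, at $\vartheta_0$, $\sum_j\bar Y_j^2\mathcal E_j(T_j)^2\prec(nh\,a_n)^2$.*

**Lemma 6.2** *Suppose $|\xi_\vartheta(x,y)|+|\nabla_\vartheta\xi_\vartheta(x,y)|\le C\log(2+y)$. Then, simultaneously for all $F\in C^2$ supported in $\mathcal T$,*
$$(P_n-P)[\xi_\vartheta F(T^\vartheta)]\prec(nh)^{-1/2}\big(\|F\|_1+h^2\|F''\|_1\big).$$

When $r_\infty$ is a negative power of $n$, Lemma 6.1 and the chain rule give
$$h^j\,\partial_t^j\{\Phi(\hat k)-\Phi(E\hat k)\}\prec\mathcal E\tag{6.1}$$
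for every $j\ge0$ and every smooth function $\Phi$ of finitely many kernel sums. This includes ratios whose denominator has a mean bounded away from zero.

### 6.1 Proof of Theorem 3.1

Steps 1 to 3 are carried out at $\vartheta_0$ and use only Assumptions 1 to 3 and $\kappa<1-\gamma$. Each of
$$n^{-1/2}(h+r_\infty),\qquad(h+r_\infty)(h^{2q}+a_n),\qquad n^{-1/2}r_2/h,\qquad r_2^2,\qquad h^qr_2\tag{6.2}$$
is at most $n^{-c}\delta_n$ for some $c>0$. For the last three, this follows from
$$n^{-1/2}r_2/h\le(nh)^{1/2-\gamma}a_n,\qquad r_2^2\le h^{1-\gamma}a_n,\qquad h^qr_2\le h^{(1-\gamma)/2}(h^{2q}+a_n).$$
A term that is $O_\prec$ of a sum of the quantities (6.2) is therefore $o_P(\delta_n)$. We call such a term *negligible*.

**Step 1: an exact decomposition.** Let $\hat f(t)=P_nK_h(t-T)$. The gradient of $\hat m_\vartheta(T_i^\vartheta)$ at $\vartheta_0$ is
$$\frac1{n\hat f(T_i)}\sum_jK_h'(T_i-T_j)\{Y_j-\hat m(T_i)\}(V_i-V_j).$$
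Substituting $V=\tilde V+\nu(T)$ gives $\Psi_n(\vartheta_0)=A_{1n}+A_{2n}+A_{3n}$, with
$$A_{1n}=P_n[\tau\rho_1(\hat m;Y)\hat m'\tilde V],\qquad A_{2n}=P_n[\tau\rho_1(\hat m;Y)\hat d\,],\qquad A_{3n}=-\frac1n\sum_jC_j\tilde V_j .$$
Functions under $P_n$ are evaluated at $T$, and
$$\hat d(t)=\frac1{n\hat f(t)}\sum_jK_h'(t-T_j)\{\nu(t)-\nu(T_j)\}\{Y_j-\hat m(t)\},$$
$$C_j=P_n\big[K_h'(T-T_j)\,\tau\,\rho_1(\hat m;Y)\,(Y_j-\hat m)/\hat f\,\big].$$

Given $(T_i,Y_i)_{i\le n}$, the vectors $\tilde V_j$ are independent, centered and bounded. Hence, for any functions $x_j$ of $(T_i,Y_i)_{i\le n}$,
$$\frac1n\sum_jx_j\tilde V_j=O_P\Big(\frac1n\big(\textstyle\sum_jx_j^2\big)^{1/2}\Big).\tag{6.3}$$

Let $e=\hat m-m$, $f_h=K_h*f$ and $N(t)=P_n[K_h(t-T)\varepsilon]$. Define
$$b_h(t)=h^{-q}E[K_h(t-T)\{m(T)-m(t)\}]/f_h(t).$$
Then $b_h=b+O(h)$, and the derivatives of $b_h$ are bounded uniformly in $h$. By Lemma 6.1 and (6.1),
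$$\hat f-f_h\prec(nh)^{-1/2},\qquad e-h^qb_h-N/f_h\prec(nh)^{-1/2},\qquad e^{(j)}\prec h^q+h^{-j}\mathcal E.\tag{6.4}$$

**Step 2: the terms $A_{1n}$ and $A_{2n}$.** Let $G_n=n^{1/2}P_n[\tau\rho_1(m;Y)m'\tilde V]$. The central limit theorem gives $G_n\Longrightarrow\mathcal N(0,\Sigma_2)$. By (6.3), (6.4) and Lemma 6.1 c),
$$A_{1n}-n^{-1/2}G_n\prec n^{-1/2}(h^q+r_2/h),$$
which is negligible.

The function $\hat d$ is a smooth function of kernel sums, because $\nu(t)-\nu(T_j)$ contains the factor $t-T_j$. Let $d_h$ be the function obtained by replacing these sums by their means. It has bounded derivatives. Since $\int K_h'(t-s)H(s)ds=(K_h*H')(t)$ for smooth $H$, we have
$$f_h(t)d_h(t)=\int K_h(t-s)\,\partial_s\big[\{\nu(t)-\nu(s)\}\{m(s)-m(t)-h^qb_h(t)\}f(s)\big]ds .$$
A Taylor expansion gives $d_h=h^qb_1+O(h^{q+1})$. By (6.1), $h^j(\hat d-d_h)^{(j)}\prec\mathcal E$.

Now expand $\rho_1(\hat m;Y)=\rho_1(m;Y)+\rho_2(m;Y)e+O_\prec(e^2)$ in $A_{2n}$.

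- The first term has conditional mean zero. By Lemma 6.2 with $F=\tau\hat d$, it contributes $O_\prec((nh)^{-1/2}(h^2+r_2))$, which is negligible.
- For the second term, $e\hat d=h^{2q}bb_1+O_\prec(h^{2q+1}+h^q\mathcal E+\mathcal E^2)$ and $E[\rho_2(m;Y)\mid T]=-\iota(T)$. It therefore contributes $h^{2q}B$ plus a negligible term.
- The remainder contributes $O_\prec((h+r_\infty)(h^{2q}+r_2^2))$, which is negligible.

Thus $A_{2n}=h^{2q}B+o_P(\delta_n)$.

**Step 3: the term $A_{3n}$.** By (6.3) and Lemma 6.1 c)–d), an error in $C_j$ of any of the following orders has a negligible effect on $A_{3n}$:
$$\frac{\bar Y_j}{n^{1/2}h^{3/2}},\qquad\frac{h^q+\mathcal E(T_j)}h,\qquad\bar Y_j\Big(h^q+\frac{\bar Y_j}{nh}\Big),\qquad(h+r_\infty)\frac{\bar Y_j\mathcal E_j(T_j)}h.\tag{6.5}$$
Indeed, the respective effects are $O_\prec$ of $n^{-1/2}r_2/h$, $\ n^{-1/2}(h+r_2/h)$, $\ h^qr_2+r_2^2$, and $(h+r_\infty)a_n$.

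Fix $L$ so large that $e^{L+1}\prec n^{-2}$, and expand $\rho_1(m+e;Y)$ to order $L$ in $e$. Apply Lemma 6.2 to each term, with
$$\xi=\rho_{k+1}(m(T);Y),\qquad F=K_h'(\cdot-T_j)\,\tau e^k(Y_j-\hat m)/\hat f .$$
Here $\|F\|_1+h^2\|F''\|_1\prec\bar Y_j/h$. Up to an error of the first type in (6.5), we obtain
$$C_j=\int K_h'(t-T_j)\frac{\tau(t)f(t)}{\hat f(t)}\,\lambda(t,e(t))\,\{Y_j-\hat m(t)\}\,dt,$$
where
$$\lambda(t,z)=\sum_{k=0}^LE[\rho_{k+1}(m(t);Y)\mid T=t]\,\frac{z^k}{k!}.$$
This polynomial satisfies $\lambda(t,0)=0$ and $\partial_z\lambda(t,0)=-\iota(t)$.

Replacing $Y_j-\hat m(t)$ by $\varepsilon_j$ causes an error of the second type. Replacing $\hat f$ and $e$ by their approximations in (6.4) causes an error of the first type. We are left with
$$\varepsilon_j\int K_h'(t-T_j)\Lambda(t,N(t))\,dt,\qquad\Lambda(t,z)=\frac{\tau(t)f(t)}{f_h(t)}\,\lambda\Big(t,\ h^qb_h(t)+\frac z{f_h(t)}\Big).\tag{6.6}$$
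Put $w=\tau\iota/f$. For $|z|\le1$,
$$\partial_t\Lambda(t,z)=O(h^q+|z|),\qquad\partial_z\Lambda(t,z)=-w(t)+O(h^q+|z|).$$

Write $N=O_j+N_j$, where $O_j(t)=\varepsilon_jK_h(t-T_j)/n$ is the spike of observation $j$. For $|t-T_j|\le h$, we have $O_j\prec r_\infty$ and $N_j\prec\mathcal E_j(T_j)$. Therefore
$$\Lambda(t,N(t))=\Lambda(T_j,O_j(t))-w(T_j)N_j(t)+O_\prec\Big(h\Big(h^q+\frac{\bar Y_j}{nh}\Big)+(h+r_\infty)\mathcal E_j(T_j)\Big).$$
The first term is even about $T_j$, while $K'$ is odd. It contributes exactly zero to (6.6), which is why an isolated large response is harmless. The remainder gives errors of the third and fourth types.

For the middle term, use $\int K_h'(t-T_j)K_h(t-T_k)dt=-h^{-2}J_{jk}$, where $J_{jk}=J((T_j-T_k)/h)$. Collecting Steps 1 to 3,
$$\Psi_n(\vartheta_0)=n^{-1/2}G_n+h^{2q}B-\frac{Q_n}{n^2h^2}+o_P(\delta_n),\qquad Q_n=\sum_{j\ne k}w(T_j)\tilde V_j\,\varepsilon_j\varepsilon_kJ_{jk}.\tag{6.7}$$
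The middle term contributes $O_\prec(\bar Y_j\mathcal E_j(T_j)/h)$ to $C_j$. So (6.3) and Lemma 6.1 d) also give
$$Q_n/(n^2h^2)\prec a_n.\tag{6.8}$$

**Step 4: the limit of $Q_n$.** We now add Assumption 4. Put
$$v_n=n^2h^2a_n=(n^2h\sqrt{\log n})^\gamma,\qquad u_n=n^\gamma,\qquad\alpha_t=1/g(t).$$
We show that $Q_n/v_n\Longrightarrow S$. Since $S$ is symmetric, we can then take $S_n=-Q_n/v_n$.

On the support of $T$ we have $\alpha_t\ge\alpha+c(t-t_*)^2$. Hence
$$Ex^{-\alpha_T}\le Cx^{-\alpha}(\log x)^{-1/2},\qquad x\ge2.\tag{6.9}$$
In particular, $P(\max_jY_j>u_n)\to0$. We may thus keep only the pairs with $Y_j\vee Y_k\le u_n$. Fix $\eta>0$ and split $Q_n$ according to whether $\bar Y_j\bar Y_k\le\eta v_n$ or not.

We will use repeatedly that $y^{\alpha_t-\alpha_{t'}}=1+o(1)$, uniformly over $|t-t'|\le2h$ and $1\le y\le n^2$.

*Small products.* Let $c_{jk}=\varepsilon_j\varepsilon_kJ_{jk}\mathbf 1\{Y_j\vee Y_k\le u_n,\ \bar Y_j\bar Y_k\le\eta v_n\}$. By the conditional independence used in (6.3), the second moment of this part of $Q_n$ is at most
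$$Cn^2Ec_{12}^2+Cn^3E\big[E(c_{12}\mid T_1,Y_1)^2\big].$$

For $|T_1-T_2|\le2h$ and $2\le x\le n^2$, integration of the two conditional densities gives
$$P(\bar Y_1\bar Y_2>x\mid T_1,T_2)\le Cx^{-\alpha_{T_1}}\log x .$$
With (6.9), the first term is at most $Cn^2h(\eta v_n)^{2-\alpha}\sqrt{\log n}=C\eta^{2-\alpha}v_n^2$.

In the second term, $\bar Y_2$ is truncated at a level no smaller than $\eta v_n/(1+u_n)$, for large $n$. Since $E[\varepsilon_2\mid T_2]=0$,
$$|E(c_{12}\mid T_1,Y_1)|\le C_\eta\,h\,(v_n/u_n)^{1-\alpha}\,\bar Y_1\mathbf 1\{Y_1\le u_n\}.$$
The second term is thus at most
$$C_\eta n^3h^2(v_n/u_n)^{2-2\alpha}u_n^{2-\alpha}=C_\eta v_n^2/\log n .$$
After division by $v_n$, the small products vanish as $n\to\infty$ and then $\eta\to0$.

*Large products.* Let
$$D_{jk}=\{|T_j-T_k|\le2h,\ Y_j\vee Y_k\le u_n,\ \bar Y_j\bar Y_k>\eta v_n\}.$$
Since $J$ is odd, the remaining part of $Q_n/v_n$ is $\sum_{j<k}H_{jk}$, where
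$$H_{jk}=v_n^{-1}\varepsilon_j\varepsilon_kJ_{jk}\{w(T_j)\tilde V_j-w(T_k)\tilde V_k\}\mathbf 1_{D_{jk}}.$$

On $D_{12}$, both responses exceed a positive power of $n$. Hence $\varepsilon_1\varepsilon_2=(1+o(1))\bar Y_1\bar Y_2$. Given $T_1=t$ and $T_2=t-hs$, the density of $(\bar Y_1,\bar Y_2)$ on this event is $(1+o(1))\alpha_t^{2\alpha_t+2}(y_1y_2)^{-\alpha_t-1}$, uniformly.

Consider the law of $(x,s,t)=(\bar Y_1\bar Y_2/v_n,(T_1-T_2)/h,T_1)$, restricted to $D_{12}$ and multiplied by $\binom n2$. On $\{x>\eta,\ |s|\le2\}$ it has density
$$(1+o(1))\frac{n^2h}2f(t)f(t-hs)\,\alpha_t^{2\alpha_t+2}\,v_n^{-\alpha_t}x^{-\alpha_t-1}\log_+\frac{(1+u_n)^2}{xv_n}.$$
For fixed $x$, the logarithm is equivalent to $\gamma\kappa\log n$. It is at most $C_\eta\log n$ for all $x>\eta$. Moreover, $\log v_n\sim\gamma(2-\kappa)\log n$, and $\partial_t^2\alpha_t=|g''(t_*)|/\gamma^2$ at $t_*$.

By Laplace's method and dominated convergence, these finite measures converge weakly to $c_0\,\alpha x^{-\alpha-1}dx\,ds\,\delta_{t_*}(dt)$, where
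$$c_0=\frac\kappa2\,\alpha^{2\alpha}f(t_*)^2\Big(\frac{2\pi\gamma}{(2-\kappa)|g''(t_*)|}\Big)^{1/2}.$$
Put $\phi_{jk}=\exp(i\zeta^\top H_{jk})-1$. The law of $V$ given $T=t$ is weakly continuous at $t_*$, and $V'-V''$ is symmetric. Therefore
$$\binom n2E\phi_{12}\to-c_0\int_\eta^\infty\!\!\int E\big[1-\cos\{xJ(s)w(t_*)\zeta^\top(V'-V'')\}\big]ds\,\frac{\alpha\,dx}{x^{\alpha+1}}.\tag{6.10}$$

It remains to show that the pairs are asymptotically independent. We have $n^2P(D_{12})=O(1)$. Conditioning on the first observation gives
$$n^3P(D_{12}\cap D_{13})\le C_\eta n^3h^2v_n^{-2\alpha}E[\bar Y^{2\alpha}\mathbf 1\{Y\le u_n\}]\le C_\eta/\log n .$$
Order the pairs $I=\{j,k\}$ arbitrarily. By telescoping,
$$\Big|E\prod_I(1+\phi_I)-\prod_I(1+E\phi_I)\Big|\le\sum_I\Big|\operatorname{Cov}\Big(\phi_I,\prod_{I'<I}(1+\phi_{I'})\Big)\Big|.$$
All factors $1+\phi_{I'}$ have modulus one. Deleting those for which $I'$ meets $I$ changes the product by at most twice the sum of the corresponding $\mathbf 1_{D_{I'}}$. The remaining product is independent of $\phi_I$. So the right side is at most
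$$Cn^3\{P(D_{12}\cap D_{13})+P(D_{12})^2\}\to0 .$$

The characteristic function of $\sum_{j<k}H_{jk}$ thus converges to the exponential of the limit in (6.10). Let $\eta\to0$ and use
$$\int_0^\infty(1-\cos x)\,\alpha x^{-\alpha-1}dx=\Gamma(1-\alpha)\cos(\pi\alpha/2).$$
This gives (3.1).

**Step 5: the Jacobian.** Here we use Assumptions 1 to 3 and $\kappa<\min(1-\gamma,1/3)$. Let $\hat R$ be the vector of kernel sums
$$\hat R_{\mathbf a,o}(t)=P_n[K_h(t-T^\vartheta)V^{\mathbf a}Y^o],\qquad|\mathbf a|\le2,\quad o\in\{0,1\},$$
where $\mathbf a$ is a multi-index. Its mean is $K_h*R$, where $R_{\mathbf a,o}(t)$ is $E[V^{\mathbf a}Y^o\mid T^\vartheta=t]$ times the density of $T^\vartheta$. The function $R$ is smooth in $(t,\vartheta)$. For $\Delta=\hat R-R$, Lemma 6.1 gives $\Delta^{(j)}\prec h^q+h^{-j}\mathcal E$.

For both $\hat R$ and $R$, differentiating in $\vartheta_l$ amounts to raising $\mathbf a_l$ by one and applying $-\partial_t$. Consequently,
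$$\partial_\vartheta\Psi_n=P_n\big[F_0(\hat R)+F_1(\hat R)\hat R'+F_2(\hat R)(\hat R',\hat R')+F_3(\hat R)\hat R''\big].\tag{6.11}$$
The coefficients $F_k$ also depend on $(T^\vartheta,V,Y)$, and vanish when $T^\vartheta$ is outside the support of $\tau$. They are smooth in $(R,T^\vartheta,V)$, with derivatives bounded by $C\log(2+Y)$.

With $R$ in place of $\hat R$, the uniform law of large numbers shows that (6.11) converges uniformly to $\partial_\vartheta\Psi$, where
$$\Psi(\vartheta)=E\big[\tau(T^\vartheta)\nabla_\vartheta\rho(m_\vartheta(T^\vartheta);Y)\big].$$
This derivative is continuous. The differentiation rule above gives $\nabla_\vartheta m_\vartheta(T^\vartheta)=m'(T)\tilde V$ at $\vartheta_0$, as in Lemma 7.1 of HHL. Since $E[\rho_1(m;Y)\mid X]=0$, we get $\partial_\vartheta\Psi(\vartheta_0)=-\Sigma$.

Set $\varrho_n=r_2/h=n^{\gamma-1}h^{-3/2}$. The difference between the two versions of the integrand in (6.11) is $F_3(R)\Delta''$ plus
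$$O_\prec\big(|\Delta|+|\Delta'|+|\Delta'|^2+|\Delta||\Delta''|\big)=O_\prec\big(h^q+\mathcal E/h+\mathcal E^2/h^2\big).$$
The empirical mean of this remainder is $O_\prec(h^q+\varrho_n+\varrho_n^2)$.

Next, $P[F_3(R)\Delta'']=\int\bar F\Delta''$ for a smooth function $\bar F$ supported in $\mathcal T$. Two integrations by parts show that this is $O_\prec(h^q+r_2)$. Finally, apply Lemma 6.2 to $\Delta''$ multiplied by a fixed cutoff. It gives
$$(P_n-P)[F_3(R)\Delta'']\prec(nh)^{-1/2}(h^q+r_2/h^2)\prec h^q+\varrho_n,$$
because $nh^3\to\infty$. We have proved that
$$\sup_{\mathcal B}\|\partial_\vartheta\Psi_n-\partial_\vartheta\Psi\|=o_P(1)+O_\prec(\varrho_n+\varrho_n^2).\tag{6.12}$$

**Step 6: conclusion.** If $\kappa<\frac23(1-\gamma)$, then $\varrho_n$ is a negative power of $n$ and $\delta_n\to0$. Shrink $\mathcal B$ so that $\|\partial_\vartheta\Psi+\Sigma\|\le\lambda_0/3$ on it, where $\lambda_0$ is the smallest eigenvalue of $\Sigma$. With probability tending to one,
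$$(\vartheta-\vartheta')^\top\{\Psi_n(\vartheta)-\Psi_n(\vartheta')\}\le-\tfrac12\lambda_0|\vartheta-\vartheta'|^2\qquad\text{on }\mathcal B .$$
Since $\Psi_n(\vartheta_0)\to0$ in probability, $\Psi_n$ points inwards on the boundary of $\mathcal B$. By Brouwer's theorem it has a zero. The inequality shows that this zero is unique and consistent. Then (6.12) gives
$$\hat\vartheta-\vartheta_0=(\Sigma^{-1}+o_P(1))\Psi_n(\vartheta_0),$$
and the theorem follows from (6.7) and Step 4. ∎

### 6.2 Proof of Theorem 3.2 and Corollary 3.3

For i), both $h^{2q}$ and $a_n$ are at most $n^{-1/2-c}$ for some $c>0$. By (6.7) and (6.8), $n^{1/2}\Psi_n(\vartheta_0)=G_n+o_P(1)$. Steps 5 and 6 complete the proof, and Assumption 4 has not been used.

For ii), we have $a_n/\delta_n\to1$. In the cases of equality this is due to the logarithm in $a_n$. The result follows from Theorem 3.1.

For iii), the hypotheses give $n^{1/2}\delta_n\to\infty$. Because of the logarithm, $a_n/h^{2q}$ tends either to $0$ or to $\infty$. By (6.7) and Step 4, $\Psi_n(\vartheta_0)/\delta_n$ converges in law either to $B$ or to $S$. Both limits are almost surely nonzero. It therefore suffices to show that $\Psi_n$ varies by $o_P(\delta_n)$ on the ball of radius $Mn^{-1/2}$ around $\vartheta_0$.

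Since $\kappa_{\max}<1/3$, (6.12) applies. If $\kappa<\frac23(1-\gamma)$, the variation is $O_P(n^{-1/2})$. Otherwise it is $O_\prec(n^{-1/2}\varrho_n^2)$, and
$$n^{-1/2}\varrho_n^2/a_n\le n^{-1/2}h^{-1-\gamma}.$$
The right side is a negative power of $n$, because $\kappa<1/(2+2\gamma)$. This proves iii).

For the corollary, note that $\kappa_1>1/(4q)$ is equivalent to $\gamma<\gamma_q$. In that case i) applies. Otherwise $[1/(4q),\kappa_1)$ is empty, and iii) applies to every $\kappa<\kappa_{\max}$. In this second case $\kappa_1\le\kappa_2$. The order of $h^{2q}+a_n$ is smallest at $\kappa=\kappa_2$, where ii) applies. ∎

### 6.3 Proof of Theorem 4.1 and Remark 4.2

The Jacobian of $\tilde\Psi_n$ is the empirical mean of a smooth function of two groups of quantities. The first is $\hat R,\hat R',\hat R''$. The second consists of light kernel sums with bandwidth $h_0$ and their first derivatives. The derivatives of this function are bounded by $C\log(2+Y)$.

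By Lemma 6.1, all these quantities converge uniformly, since $r_\infty/h^2$ and $(nh_0^3)^{-1/2}$ are bounded by negative powers of $n$. The Jacobian therefore converges uniformly on $\mathcal B$ to a continuous limit. As in Step 5, this limit equals $-\Sigma$ at $\vartheta_0$. By Step 6, it remains to prove that
$$n^{1/2}\tilde\Psi_n(\vartheta_0)=G_n+o_P(1).$$

Let $x_i$ and $x_i^0$ be the values of $\tau\rho_1(\hat m;Y)\hat m'$ and $\tau\rho_1(m;Y)m'$ at observation $i$. Uniform consistency gives $|x-x^0|^2=o_P(n)$ and $|x|^2=O_P(n)$, in Euclidean norm.

Let $W_{ij}$ be the weight of $V_j$ in $\hat\nu(T_i)$, set to zero if $\tau(T_i)=0$. With probability tending to one,
$$|W_{ij}|\le C(nh_0)^{-1}\mathbf 1\{|T_i-T_j|\le h_0\},$$
and each window contains $O(nh_0)$ points. Hence $W$ has bounded operator norm, and $\sum_{i,j}W_{ij}^2=O_P(1/h_0)$. We have
$$\tilde\Psi_n(\vartheta_0)=\frac1n\sum_j\{x_j-(W^\top x)_j\}\tilde V_j+\frac1n\sum_ix_i\sum_jW_{ij}\{\nu(T_i)-\nu(T_j)\}.$$

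By Lemma 6.1 a), the inner sum in the last term is $O_\prec(h_0^2+(h_0/n)^{1/2})$. That term is therefore $o_P(n^{-1/2})$.

Given the $T_i$, the $x_i^0$ are independent and centered, with bounded variances. Thus $|W^\top x^0|^2=O_P(1/h_0)=o_P(n)$, and so $|x-W^\top x-x^0|^2=o_P(n)$. By (6.3), the first term is $n^{-1/2}G_n+o_P(n^{-1/2})$. This proves the theorem.

For the remark, take the true scale equal to 1 and divide the responses by a parameter $\sigma$. Treat $\sigma$ as one more coordinate of the parameter in Lemma 6.2, in Step 5 and in the Jacobian argument above. The derivative in $\sigma$ has the same form as the other columns of the Jacobian, so it also converges uniformly. Its limit at $(\vartheta_0,1)$ has the form $E[\psi(T,Y)\tilde V]$, which is zero. A root-$n$ consistent estimator of $\sigma$ therefore changes the estimating function at $\vartheta_0$ by $o_P(n^{-1/2})$. ∎

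### 6.4 Bounds on the nonparametric estimators

**Proof of Lemma 6.1.** We obtain uniformity by applying exponential inequalities on a grid of mesh $n^{-10}$ in $(t,\vartheta)$. The grid has polynomial size, and the truncated sums below have Lipschitz constants $O(n^2)$.

Part a) is Bernstein's inequality.

For b), call $j$ large if $Y_j>(nh)^\gamma$. In $nh\,\hat k$, the terms that are not large are bounded by $C(nh)^\gamma$. Their total variance is at most $Cnh(nh)^{\gamma(2-\alpha)}=C(nh)^{2\gamma}$. By Bernstein's inequality, they contribute $O_\prec((nh)^{\gamma-1})$ to $\hat k-E\hat k$.

The large terms of $\hat k$ have total mean $O((nh)^{\gamma-1})$, and their absolute sum is at most $C\mathcal E(t)$. Deleting a term that is not large changes $\hat k$ by $O((nh)^{\gamma-1})$. A large term can be deleted from both sides. This proves b).

For $1<p<\alpha$, we have $E[\bar Y^p\mid X]\le C$ and $(\sum z_j^2)^{p/2}\le\sum|z_j|^p$. Markov's inequality, with $p$ close to $\alpha$, gives
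$$\sum_j\bar Y_j^2\prec n^{2\gamma},\qquad\sum_{j\ne k}\bar Y_j^2\bar Y_k^2\mathbf 1\{|T_j-T_k|\le2h\}\prec(n^2h)^{2\gamma}.$$

Next, apply Chernoff's bound to grid windows of half-width $3h$. With probability tending to one, every set $\{j:|t-T_j^\vartheta|\le2h\}$ has at most $Cnh$ elements, of which at most $\log^2n$ are large. The Cauchy–Schwarz inequality then gives
$$\mathcal E(t)^2\prec(nh)^{2\gamma-2}+(nh)^{-2}\sum_kY_k^2\mathbf 1\{|t-T_k^\vartheta|\le2h\}.$$
The same bound holds for $\mathcal E_j$, with the sum restricted to $k\ne j$. Parts c) and d) follow by taking the supremum, integrating or summing, and using $(nh)^{\gamma-1}\le r_2$. ∎

**Proof of Lemma 6.2.** Let $L_h(u)=\exp(-|u|/h)/(2h)$. Then $F=L_h*(F-h^2F'')$, so that
$$(P_n-P)[\xi_\vartheta F(T^\vartheta)]=\int_{\mathcal T}(F-h^2F'')(t)\,(P_n-P)[\xi_\vartheta L_h(T^\vartheta-t)]\,dt .$$
With probability tending to one, no response exceeds $n$. Truncation at this level changes the mean of $\xi_\vartheta L_h$ by $O(n^{-\alpha}\log n)$. The truncated variables are $O(h^{-1}\log n)$ and have variance $O(h^{-1})$. Bernstein's inequality on the grid shows that the last factor in the integral is $O_\prec((nh)^{-1/2})$. This bound does not depend on $F$. ∎
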